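# ON THE STABILITY OF THE PYTHAGOREAN IDENTITY FOR MEASURES WITH GIVEN MARGINALS

Claude

*Autonomous unpublished manuscript*

Abstract: The Kullback-Leibler distance of a probability measure from a product measure is the sum of two distances, which meet at the product of the marginals. We determine how far this identity, and the two projection properties contained in it, extend to $\varphi$-divergences with $\varphi$ finite at 0 and quadratic near 1. Under a doubling condition we find the exact order of the three best constants for every number of factors. Without that condition neither projection property holds with a constant independent of the number of factors. The identity holds up to such constants if and only if $\varphi(x)/(x\ln x)$ varies by a bounded factor on the intervals $[x,e^x]$. Thus a nonzero power of any fixed iterated logarithm is too large a perturbation of $x\ln x$, whereas the unbounded factor $2^{\log^*x}$ and its reciprocal are admissible.

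AMS subject classification: 62B10, 60E15, 94A17.
Key words and phrases: $\varphi$-divergences, projections, given marginals, product measures, iterated logarithms.

## 1. Introduction

Let $P$ be a probability measure on $(X,\mathcal A)=\bigotimes_{i=1}^n(X_i,\mathcal A_i)$ with marginals $Q_1,\dots,Q_n$. Put $Q=\bigotimes Q_i$, and let $R=\bigotimes R_i$ be any product probability measure. The Kullback-Leibler distance satisfies

$$(1)\qquad I(P|R)=I(P|Q)+I(Q|R),$$

a special case of Csiszár's Pythagorean identity [6]. Hence $Q$ is both the projection of $R$ on the measures with marginals $Q_i$ and the product measure closest to $P$. Rüschendorf [14] extended the minimum discrimination information theorem to $\varphi$-divergences. He noted that these properties of $Q$ are then usually lost, and showed that the $\chi^2$-projection can be a mixture of products ([14], Section 4, Example 4). Our aim is to determine the size of the loss.

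Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and convex. Put $J(P|R)=\int\varphi(dP/dR)\,dR$, with the usual additional term $\lim_{x\to\infty}\varphi(x)/x$ times the mass of the singular part of $P$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\varphi$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Throughout we assume

A1) $\varphi(x)\asymp(x-1)^2$ for $0\le x\le2$.

Every convex $\varphi$ with $\varphi(1)=0$, $\varphi(0+)<\infty$ and $0<\varphi''(1)<\infty$ satisfies A1) once its tangent at 1 is subtracted, which does not change $J$. The variation distance and the reversed Kullback-Leibler distance are not covered. With $\omega(x)=\varphi(x)/(x\ln x)$, the doubling condition is

A2) $\omega(x^2)\lesssim\omega(x)$ for $x\ge e$.

Let $\Gamma_n,\Delta_n,\Theta_n\le\infty$ be the least constants such that, for all spaces with $n$ factors and all $P,R$,

$$(2)\qquad J(Q|R)\le\Gamma_nJ(P|R),\qquad J(P|Q)\le\Delta_nJ(P|R),\qquad J(P|R)\le\Theta_n\big(J(P|Q)+J(Q|R)\big).$$

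So $\Gamma_n$ and $\Delta_n$ are the losses from using $Q$ in the two projection problems. Theorem 5 gives the order of all three constants under A2), with lower bounds coming from two-point spaces $X_i$. If A2) fails, then $\Gamma_2=\infty$ and $\Delta_n$ is unbounded. We deduce in Theorem 7 that

$$(3)\qquad J(P|R)\asymp J(P|Q)+J(Q|R)\quad\text{for all } n,P,R$$

holds if and only if

$$(4)\qquad \omega(y)\asymp\omega(x)\quad\text{for } e\le x\le y\le e^x.$$

Exact identities of this kind are known to be rigid. We refer to the independence axiom of Shore and Johnson [15], the projection characterization of Bec, Le Corre and Garivier [3], and the classification of tensorizable divergences by Cruz, Calmon and Yu [5]. Among inequalities, Masiha, Gohari and Yassaee [12] obtain $\sum J(Q_i|R_i)\le J(P|R)$ when $1/\varphi''$ is concave, a condition which forces $\liminf\omega>0$. For the squared Hellinger distance, subadditivity and the triangle inequality give $\Gamma_n,\Delta_n=O(n)$. Kontorovich [9] characterizes the $\varphi$ admitting a different dimension-free inequality, which involves product measures only. We know of no earlier determination of the constants (2) for general $\varphi$.

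The threshold (4) has a linear precursor in the theory of the Kruglov property of rearrangement invariant spaces [10], [1]. Astashkin, Zanin, Semenov and Sukochev [2] used geometrically weighted sums of iterates of the Kruglov operator to construct spaces with this property strictly inside the separable part of $\exp L$. Our admissible factors $\tau^{\log^*x}$, $\tau<1$, are an analogue on the dual side. We do not use their results.

## 2. Estimates for truncated likelihood ratios

Normalize $\varphi(e)=e$ and define

$$(5)\qquad g(u)=u\quad(0\le u\le1),\qquad g(u)=e^{-u}\varphi(e^u)\quad(u\ge1).$$

Put $G(u)=g(u)$ for $u>1$ and $G(u)=0$ for $u\le1$. Both functions are nondecreasing, since $\varphi(x)/x$ is nondecreasing on $[1,\infty)$. Let $H(P,R)=\int(\sqrt{dP}-\sqrt{dR})^2$, and let $\varepsilon_x$ be the unit mass at $x$. For arbitrary probability measures $P\ll R$ with density $p$, A1) and Jensen's inequality give

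$$(6)\qquad J(P|R)\asymp H(P,R)+E_PG(\ln p),$$

$$(7)\qquad J(P|R)\ge P(D)\,e^{-v}\varphi(e^v),\quad\text{if } v\ge0 \text{ and } P(D)\ge e^vR(D),$$

$$(8)\qquad J(\varepsilon_x|R)\lesssim g(v),\quad\text{if } v\ge1\text{ and } R\{x\}\ge e^{-v}.$$

For the rest of this section assume A2). It is equivalent to $g(2u)\le Kg(u)$, $u\ge0$, for some $K$. With $d=\max(2,\log_2K)$ it follows that

$$(9)\qquad g(tu)\le Kt^dg(u),\qquad t\ge1,\ u\ge0.$$

For upper bounds in (2) it suffices to consider finite spaces and strictly positive measures. Indeed, each divergence is the increasing limit of its values on finite product partitions (see [11] for the standard properties of $J$). On a finite space, replace each coordinate independently, with probability $\epsilon$, by a uniformly distributed point. This preserves products and commutes with taking marginals. By data processing and lower semicontinuity, all three divergences converge to their original values as $\epsilon\to0$.

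We work in this setting, exclude the trivial case $Q=R$, and write $p=dP/dR$ and $m=J(P|R)$. Let $q_i=dQ_i/dR_i$ and $\ell_i=\ln q_i$. For $T\ge1$ put

$$(10)\qquad f_i=(\ell_i\wedge T)\vee(-1),\qquad U_T=\sum f_i,\qquad \Lambda(T)=\sum E_R(q_i-1)f_i,\qquad\lambda=\Lambda(1).$$

Then $\Lambda(T)=E_PU_T-E_RU_T=E_QU_T-E_RU_T$, and $\Lambda(T)$ is positive and nondecreasing in $T$. Considering separately $q<1/e$, $1/e\le q\le e$ and $q>e$, one finds for $q=q_i$, $f=f_i$ that

$$(11)\qquad f\le q-1,\qquad f^2+(\sqrt q-1)^2\lesssim(q-1)f\lesssim T(\sqrt q-1)^2,\qquad qf^2\lesssim T(q-1)f.$$

Since $1-H/2$ is multiplicative on products, this yields

$$(12)\qquad E_RU_T\le0,\qquad\Lambda(T)\lesssim T\lambda,\qquad \lambda\asymp\sum H(Q_i,R_i),\qquad H(Q,R)\asymp1\wedge\lambda.$$

Moreover, $(q-1)f\ge qf/2$ for $q>e$, and $(q-1)f\ge1/2$ for $q<1/e$. Hence

$$(13)\qquad\sum E_Q[\ell_i\wedge T;\ \ell_i>1]\le2\Lambda(T),\qquad\sum R(\ell_i<-1)\le2\lambda.$$

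The first two lemmas carry exponential estimates from a product measure over to $P$.

**Lemma 1.** Let $\mu\in\{R,Q\}$, $\kappa>0$ and $b\ge1$. If

$$(14)\qquad E_\mu[e^{Y/2};\ Y>1/3]\le e^{b\kappa}-1,$$

then $E_PG(3Y)\lesssim J(P|\mu)+g(\kappa)$, with a constant depending also on $b$.

Proof. For $y>1/3$ and $z>0$ we have $zg(3y)\lesssim\varphi(z)+e^{y/2}$. If $\ln z\ge1\vee(y/4)$, this follows from (9). Otherwise $z\le e^{1+y/4}$, while $g(3y)\lesssim e^{y/4}$. Taking $z=dP/d\mu$ and integrating settles the case $\kappa\le1$.

For $\kappa>1$ apply the same inequality to $Y'=Y-2b\kappa$. Here $E_\mu[e^{Y'/2};Y'>1/3]\le1$ and $G(3Y)\lesssim g(\kappa)+G(3Y')$. □

**Lemma 2.** Condition (14) holds with an absolute constant $b$ in the following cases.

a) $Y=N\big(1+\ln_+\frac N{1\vee\kappa}\big)$, where $N=\lfloor\sum\eta_i(x_i)\rfloor$, $0\le\eta_i\le1$ and $\sum E_\mu\eta_i\le2\kappa$.

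b) $\kappa=\lambda$, and $(\mu,Y)$ is $(R,-U_1)$ or $(Q,U_1)$.

Proof. a) The $k$-th elementary symmetric function is monotone on $[0,1]^n$, and it is concave when two variables move with fixed sum. It is therefore at least 1 wherever $\sum\eta_i\ge k$. Taking expectations gives $\mu(N\ge k)\le(2\kappa)^k/k!$.

With $L=1\vee\kappa$, we have on $\{N=k\}$

$$e^{Y/2}=\max(e,ek/L)^{k/2}\le30^k+\Big(\frac{ek}{30L}\Big)^k.$$

Since $k^k\le e^kk!$ and $e^2<15/2$, the left side of (14) is at most $e^{60\kappa}-1+\sum_{k\ge1}(\kappa/2L)^k\le e^{61\kappa}-1$.

b) For $T=1$ we have $e^{-f}-1+(q-1)\le C(q-1)f$, so $E_Re^{-U_1}\le e^{C\lambda}$. By (12), $E_R(e^{-U_1}-1+U_1)\le e^{C\lambda}-1$. Now use $e^{y/2}1_{\{y>1/3\}}\le C'(e^y-1-y)$ and $C'(e^{C\lambda}-1)\le e^{C'C\lambda}-1$, where $C'\ge1$. Interchanging $Q$ and $R$ changes the sign of $U_1$ and preserves $\lambda$, which gives the second case. □

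Next we bound $m$ from below in terms of the marginals.

**Proposition 3.** Let $\Lambda=\Lambda(T)$ and $L=1\vee\Lambda$, and suppose $1\le T\le L$. Then

$$g(\Lambda)\lesssim m\,\max\Big\{\frac{k\,g(L)}{g\big(kL(1+T^{-1}\ln k)\big)};\ k\in\mathbb N,\ k=1\text{ or }kL\le nT\Big\}.$$

Proof. Put $S=U_T-E_RU_T$. Then $E_PS=\Lambda$, $S\le2nT$ and, by (11), $E_RS^2\lesssim\Lambda$.

1) We first prove a tail bound of Bennett's type [4]. For $s>0$,

$$e^{sf}-1-sf=s^2f^2\int_0^1(1-z)e^{szf}dz\le s^2e^{1+(s-1)_+T}(e^f-1-f),$$

and $e^f-1-f\le f(e^f-1)\le(q-1)f$. Thus $\ln E_Re^{sS}\le s^2e^{1+(s-1)_+T}\Lambda$. It follows that $R(S\ge t)\le e^{-st/2}$ whenever $2se^{1+(s-1)_+T}\le t/\Lambda$.

For $t\ge\Lambda/2$ we may take $s=1/(4e)$. For $t\ge4e^2\Lambda$ we may take $s=1+(4T)^{-1}\ln(t/\Lambda)$, because then $s\le e^{(s-1)T}$. So there is an absolute $c\in(0,1)$ with

$$(15)\qquad R(S\ge t)\le e^{-4cy(t)}\quad(t\ge\Lambda/2),\qquad y(t)=t\big(1+T^{-1}\ln_+(t/\Lambda)\big).$$

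2) Let $t_0=A\vee(\Lambda/2)$, with a large absolute constant $A\ge1/c$. Integration of (15) gives

$$E_R[Se^{cy(S)};S>t_0]\le c^{-1}E_R[e^{2cy(S)};S>t_0]\le2c^{-1}e^{-2cy(t_0)}\le\Lambda/4.$$

For $\Lambda\ge1$ the last step uses $y(t_0)\ge A$. For $\Lambda<1$ we have $T=1$, and it uses $y(t_0)\ge A+A\ln(1/\Lambda)$.

Where $S>t_0$ and $\ln p>cy(S)$, we have $\ln p>1$ and $\varphi(p)=pg(\ln p)\gtrsim pg(y(S))$. Therefore

$$E_P[S;S>t_0]\le\Lambda/4+Cm\beta,\qquad\beta=\sup\{t/g(y(t));\ t_0<t\le2nT\},$$

with $\sup\emptyset=0$.

If $\Lambda\ge2A$, then $E_P[S;S\le t_0]\le\Lambda/2$, whence $\Lambda\lesssim m\beta$. If $\Lambda<2A$, then $t_0=A$, and by A1) and the Cauchy-Schwarz inequality

$$\begin{aligned}\Lambda=E_R(p-1)S&\le E_P[S;S>t_0]+E_R[|p-1||S|;\,p\le e]+A\,P(p>e)\\&\le\Lambda/4+Cm\beta+C\sqrt{m\Lambda}+Am.\end{aligned}$$

In this case $\Lambda\lesssim m(1+\beta)$ and $g(L)/L\lesssim1$. Since $g(\Lambda)=\Lambda g(L)/L$, both cases give $g(\Lambda)\lesssim m(1+\beta g(L)/L)$.

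3) For $t_0<t\le2nT$ put $k=1\vee\lfloor t/(2L)\rfloor$. This $k$ is admissible in the maximum, $t/L\le4k$, and $y(t)\ge\frac12kL(1+T^{-1}\ln k)$. So $\beta g(L)/L$ is at most $4K$ times the maximum. The maximum is also at least 1, by the choice $k=1$. □

We now let the marginals determine the truncation level, as in Klass's estimates for independent sums [8]. If $\lambda\le1$, take $T=1$. Otherwise take $T>1$ with $\Lambda(T)=T$, which exists because $\Lambda(\cdot)$ is continuous and bounded. From here on $T$ denotes this level and $\Lambda=\Lambda(T)$. By (13),

$$(16)\qquad T=1\vee\Lambda,\qquad g(\Lambda)=g(T)\Lambda/T,\qquad\sum Q(\ell_i>T)\le2\Lambda/T\le2.$$

For $a\ge0$ put $B_a=\sum E_Q[g(\ell_i);\ \ell_i>T+a]$. By (9) and (16),

$$(17)\qquad B_0\le B_a+2K(1+a)^dg(\Lambda).$$

**Proposition 4.** $J(Q|R)\asymp g(\Lambda)+B_0$.

Proof. 1) For the upper bound we use (6). By (12), $H(Q,R)\lesssim g(\Lambda)$. With $W=\sum\ell_i1_{\{\ell_i>T\}}$ we have $G(\sum\ell_i)\le G(2U_T)+G(2W)$.

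By (11) and (12), $E_QU_T\le\Lambda$ and $\sum E_Qf_i^2\lesssim T\Lambda$. Rosenthal's inequality [13] states that $E|\sum\xi_i|^d\le C_d\big((\sum E\xi_i^2)^{d/2}+\sum E|\xi_i|^d\big)$ for independent centered $\xi_i$ and $d\ge2$. Since $|f_i|\le T$ and $\Lambda\le T$, it gives $E_Q(U_T)_+^d\lesssim T^{d-1}\Lambda$. If $T=1$, use $G(2u)\lesssim u_+^d$. If $T=\Lambda$, use $G(2u)\lesssim g(T)(1+(u_+/T)^d)$. In both cases $E_QG(2U_T)\lesssim g(\Lambda)$.

Let $N=\#\{i;\ \ell_i>T\}$. Then $G(2W)\lesssim N^d\sum g(\ell_i)1_{\{\ell_i>T\}}$, and $E_Qe^N\le e^{2(e-1)}$ by (16). By independence, $E_QG(2W)\lesssim B_0E_Q(1+N)^d\lesssim B_0$.

2) For the lower bound let $\Lambda_0$ be a large constant. If $\Lambda\le\Lambda_0$, then $g(\Lambda)\lesssim1\wedge\lambda\lesssim J(Q|R)$ by (12) and (6).

If $\Lambda>\Lambda_0$, let $D=\{S\ge\Lambda/2\}$, with $S$ as above. Since $E_QS=\Lambda$ and $E_QS^2\lesssim\Lambda^2$, the Cauchy-Schwarz inequality gives $Q(D)\gtrsim1$. By (15), $R(D)\le e^{-2c\Lambda}$. For large $\Lambda_0$ we can therefore apply (7) with $v=c\Lambda\ge1$, and again $g(\Lambda)\lesssim J(Q|R)$.

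Finally, let $D_i$ be the event that $\sum_{j\ne i}\ell_j\ge-1$ and that $\ell_j>T$ for at most six indices $j\ne i$. It is independent of $x_i$ under $Q$, and $Q(D_i)\ge1-1/e-2/7>1/3$ by Markov's inequality. On $D_i\cap\{\ell_i>T+1\}$ we have $g(\ell_i)\le KG(\sum\ell_j)$, and no point lies in more than seven of these sets. Hence $B_1\le21K\,J(Q|R)$, and (17) completes the proof. □

## 3. The best constants for $\varphi$-divergences

With $k\in\mathbb N$ and real $u\ge1$, define

$$(18)\qquad\gamma_n=\sup_{k\le n,\,u}\frac{k\,g(u)}{g(ku+k\ln k)},\qquad\delta_n=\sup_{ku\le n}\frac{k\,g(u)}{g(ku+ku\ln k)},\qquad\theta_n=\sup_{k\le n,\,u}\frac{g(ku)}{k\,g(u)+g(k\ln k)}.$$

Note that $1\le\delta_n\le\gamma_n\le n$ and $\theta_n\ge1$.

**Theorem 5.** Assume A1).

a) If A2) holds, then $\Gamma_n\asymp\gamma_n$, $\Delta_n\asymp\delta_n$ and $\Theta_n\asymp\theta_n$ for all $n\ge2$.

b) If A2) fails, then $\Gamma_2=\infty$ and $\sup_n\Delta_n=\infty$.

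We prove the upper bounds in 3.1 and the lower bounds in 3.2. In 3.3 we decide when the constants stay bounded.

### 3.1 Upper bounds

We keep the assumptions and notation of Section 2. The quantities (18) involve $k$ equal summands, and the next lemma passes to unequal ones.

**Lemma 6.** For $k\le n$ and $u_1,\dots,u_k\ge1$,

a) $\sum g(u_i)\le3\gamma_n\,g\big(\sum u_i+k\ln k\big)$,

b) $g\big(\sum u_i\big)\le2K\theta_n\big(\sum g(u_i)+g(k\ln k)\big)$.

Proof. a) Let $V=\sum(u_i+\ln k)$ and $j_i=k\wedge\lfloor V/(u_i+\ln k)\rfloor$. Then $j_iu_i+j_i\ln j_i\le V$, so $g(u_i)\le\gamma_ng(V)/j_i$. Now sum, using $1/j_i\le1/k+2(u_i+\ln k)/V$.

b) Let $V=\sum u_i$. The terms with $u_i\ge V/(2k)$ add up to at least $V/2$. For each of them, $j_i=\lceil V/(2u_i)\rceil\le k\wedge(V/u_i)$, so

$$g(V)\le Kg(j_iu_i)\le K\theta_n\big((V/u_i)g(u_i)+g(k\ln k)\big).$$

Multiply by $u_i/V$ and sum over these $i$. □

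**Proof of $\Gamma_n\lesssim\gamma_n$.** Proposition 3 with $L=T$ gives $g(\Lambda)\lesssim\gamma_nm$. By Proposition 4 and (17), it remains to show $B_a\lesssim\gamma_nm$ for some constant $a\ge1$. Put

$$\mathcal I=\{i;\ \ell_i>T+a\},\qquad N=|\mathcal I|,\qquad V=\sum_{\mathcal I}(\ell_i+\ln N),\qquad h=\sum_{\mathcal I}g(\ell_i).$$

Then $E_Ph=B_a$, and $\nu=\sum Q(\ell_i>T+a)\le2\wedge B_a$. Since $e^V=N^N\prod_{\mathcal I}q_i$, summation over the possible sets $\mathcal I$ gives

$$E_R[e^V;N=k]\le k^k\nu^k/k!\le(e\nu)^k.$$

Also $V\ge aN$, and $h\le KV^d\le Ce^{V/4}$ with $C$ independent of $a$. For sufficiently large $a$, therefore,

$$E_P[h;\ p\le e^{V/2}]\le CE_R[e^{3V/4};N\ge1]\le C\sum_{k\ge1}(e^{1-a/4}\nu)^k\le\nu/2\le B_a/2.$$

Where $N\ge1$ and $p>e^{V/2}$, we have $\ln p>1$, and Lemma 6 a) gives $ph\le3K\gamma_n\varphi(p)$. Hence $B_a\le6K\gamma_nm$. □

**Proof of $\Delta_n\lesssim\delta_n$.** Proposition 3 at truncation level 1 gives

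$$(19)\qquad g(\lambda)\lesssim\delta_nm.$$

So it suffices to prove $J(P|Q)\lesssim m+g(\lambda)$. By the triangle inequality and (12), $H(P,Q)\lesssim m+g(\lambda)$. With $\mathcal I=\{i;\ \ell_i<-1\}$ and $W=-\sum_{\mathcal I}\ell_i$,

$$G\big(\ln\tfrac{dP}{dQ}\big)\le G(3\ln p)+G(-3U_1)+G(3W).$$

We have $E_PG(3\ln p)\lesssim m$ by A1) and (9), and $E_PG(-3U_1)\lesssim m+g(\lambda)$ by Lemmas 1 and 2 b).

For the third term put $N=|\mathcal I|$, $L=1\vee\lambda$, $Y=N(1+\ln_+(N/L))$ and $Z=L^{-1}\sum_{\mathcal I}1/q_i$. Because $P$ has marginals $Q_i$, (13) gives $E_PZ=E_RN/L\le2\lambda/L$. On $\{N\ge1\}$, with $j=N/L$, concavity of the logarithm yields

$$W\le N\ln(Z/j)=N\big(d\ln(Z^{1/d}/j)+(d-1)\ln j\big)\le dLZ^{1/d}+dY.$$

By (9),

$$G(3W)\lesssim G(3Y)+g(L)(1\vee Z)1_{\{N\ge1\}}.$$

Lemmas 1 and 2 a) give $E_PG(3Y)\lesssim m+g(\lambda)$. The last term has $P$-expectation at most $3g(\lambda)$; for $L=1$ this uses $Z\ge1$ on $\{N\ge1\}$. Now apply (6). □

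**Proof of $\Theta_n\lesssim\theta_n$.** Let $m'=J(P|Q)+J(Q|R)$. Then $H(P,R)\lesssim m'$, and $g(\Lambda)+B_0\lesssim m'$ by Proposition 4. With $W=\sum\ell_i1_{\{\ell_i>1\}}$,

$$G(\ln p)\le G\big(3\ln\tfrac{dP}{dQ}\big)+G(3U_1)+G(3W).$$

As before, now with $\mu=Q$, the first two terms have $P$-expectation $\lesssim J(P|Q)+g(\lambda)\lesssim m'$.

Put $\eta_i=(1\wedge\ell_i/T)1_{\{\ell_i>1\}}$ and $N=\lfloor\sum\eta_i\rfloor$. By (13), $E_PN\le\sum E_Q\eta_i\le2\Lambda/T$. Lemmas 1 and 2 a), with $\mu=Q$ and $\kappa=\Lambda/T\le1\wedge g(\Lambda)$, give $E_Pg(N\ln N)\lesssim m'$.

On $\{N=0\}$ we have $W<T$, and even $W=0$ if $T=1$. Hence $G(3W)\lesssim g(\Lambda)$ there. On $\{N\ge1\}$ we have $W\le2NT+\sum\ell_i1_{\{\ell_i>T\}}$, where the sum has at most $N$ nonzero terms. Applying Lemma 6 b) to $NT$ and to this sum gives

$$G(3W)\lesssim\theta_n\Big(Ng(T)+\sum g(\ell_i)1_{\{\ell_i>T\}}+g(N\ln N)\Big).$$

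By (16), $E_PG(3W)\lesssim\theta_n(g(\Lambda)+B_0+m')\lesssim\theta_nm'$. Again (6) finishes the proof. □

### 3.2 Lower bounds

The constants (2) are nondecreasing in $n$, since one can add factors on which all measures agree. On a cube $\{0,1\}^l$ let $\mathbf 1=(1,\dots,1)$, let $N$ be the number of ones, and consider

$$(20)\qquad R_i\{1\}=r,\qquad P=(1-w)R+w\,\varepsilon_{\mathbf 1},\qquad Q_i=(1-w)R_i+w\,\varepsilon_1.$$

Thus $P$ changes all coordinates on one rare event, while $Q$ changes them independently.

**Proof of $\Gamma_n\gtrsim\gamma_n$ and $\Theta_n\gtrsim\theta_n$.** Given $k\le n$ and $u\ge1$, take $l=k$, $w=1/(2k)$ and $r=we^{-u-1}$. Then

$$q_i(0)=1-w,\qquad e^{u+1}\le q_i(1)\le e^{u+2},\qquad w\le Q_i\{1\}\le2w,\qquad(1-w)^k\ge1/2.$$

The event $\{N\ge1\}$ has $Q$-probability greater than $1/3$, and $dQ/dR\ge e^u$ on it. Also $\ln(dQ/dR)\le3uN$, where $N$ is binomial under $Q$ with mean at most 1. By (6), (7) and (9),

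$$J(Q|R)\asymp g(u).$$

Applying (7) with $D=\{\mathbf 1\}$, and (8) together with convexity, we get

$$g(ku)/(2k)\le J(P|R)\le wJ(\varepsilon_{\mathbf 1}|R)\lesssim g(ku+k\ln k)/k.$$

Finally, $dR/dQ\le2$ and $Q\{\mathbf 1\}\ge(2k)^{-k}$, so

$$J(P|Q)\le J(R|Q)+wJ(\varepsilon_{\mathbf 1}|Q)\lesssim1+g(k\ln k)/k.$$

Substitution in (2) gives both bounds. □

**Proof of $\Delta_n\gtrsim\delta_n$.** The choice $R=Q\ne P$ shows $\Delta_n\ge1$. This covers all $k<100$, for which the quotient in $\delta_n$ is at most 100.

For $k\ge100$ and $ku\le n$, take $l=\lfloor ku\rfloor$, $w=1/k$ and $r=1/k^2$ in (20), and let $D=\{N\le wl/2\}$. Markov's inequality gives $R(D)\ge1-2/k$, so $P(D)\ge1-3/k\ge e^{-1/32}$. Chernoff's bound gives $Q(D)\le e^{-wl/8}\le e^{-u/16}$. By (7) with $v=u/32$, we obtain $J(P|Q)\gtrsim g(u)$. By (8), $J(P|R)\lesssim g(2ku\ln k)/k$. The bound follows from (9). □

**Proof of Theorem 5 b).** Relations (7) and (8) do not require A2). Let $n=2$, $u\ge3$, $R_i\{1\}=e^{-u}$, and

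$$P=\tfrac12(\varepsilon_1\otimes R_2+R_1\otimes\varepsilon_1),$$

a mixture of the type used in [14]. Then $J(P|R)\lesssim g(u)$. Since $Q\{\mathbf 1\}\ge1/4\ge e^{3u/2}R\{\mathbf 1\}$, we have $J(Q|R)\ge g(3u/2)/4$. So $\Gamma_2<\infty$ implies $g(3u/2)\lesssim g(u)$ for $u\ge3$, and hence A2).

Next let $R$ be uniform on $\{0,1\}^n$ and $P=(1-e^{-4})\varepsilon_{\mathbf 0}+e^{-4}\varepsilon_{\mathbf 1}$. Then $J(P|R)\lesssim g(n)$ and $J(P|Q)\ge e^{-4}g(4n-4)$. So bounded $\Delta_n$ imply $g(4n-4)\lesssim g(n)$ for $n\ge2$, which again gives A2). □

### 3.3 Constants independent of the dimension

**Theorem 7.** Assume A1).

a) $\sup\Gamma_n<\infty$ iff A2) holds and $\omega(y)\gtrsim\omega(x)$ for $e\le x\le y\le e^x$. The same condition is necessary and sufficient for $J(P|Q)+J(Q|R)\lesssim J(P|R)$ to hold for all $n,P,R$.

b) $\sup\Delta_n<\infty$ iff A2) holds and $\omega(x^t)\gtrsim\omega(x)/(1+\ln t)$ for $x\ge e$, $t\ge1$.

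c) The approximate identity (3) holds iff (4) holds.

Proof. Put $\rho(u)=g(u)/u=\omega(e^u)$ for $u\ge1$. The range $x\le y\le e^x$ becomes $u\le v\le e^u$. By Theorem 5 b), A2) is necessary in each case. It also follows from (4), since $2u\le e^u$. We may therefore assume A2) and work with (18). In particular, $\rho(v)\asymp\rho(u)$ for $u\le v\le4u$.

a) Suppose $\gamma_n$ is bounded. For $k\le e^u$ we have $g(ku+k\ln k)\le Kg(ku)$, hence $\rho(u)\lesssim\rho(ku)$. Taking $k=\lfloor v/u\rfloor$ gives the condition.

Conversely, let $u'=u+\ln k$. Then $ku'\le\exp(\exp u')$, so two applications of the condition give $kg(u)\le kg(u')\lesssim g(ku')$. The second assertion follows from $\delta_n\le\gamma_n$.

b) With $t_k=k(1+\ln k)$, the quotient in $\delta_n$ equals $\rho(u)/\big((1+\ln k)\rho(t_ku)\big)$. It remains to note that $t_1=1$, $t_{k+1}\le4t_k$ and $1+\ln t_k\asymp1+\ln k$.

c) Relation (3) is equivalent to the boundedness of $\gamma_n$ and $\theta_n$. Assume (4). Then $\gamma_n$ is bounded by a). If $u<\ln k$, then $g(ku)\le g(k\ln k)$. If $u\ge\ln k$, then $ku\le\exp(\exp u)$, and so $g(ku)\lesssim kg(u)$. Thus $\theta_n$ is bounded.

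Conversely, let $\gamma_n,\theta_n\le M$ for all $n$, and fix an integer $j\ge2M^2$. For $v\ge1$,

$$jg(v)\le Mg(jv+j\ln j)\le Mg(j^2v).$$

If $k\ge2$ and $u\ge j^2\ln k$, the choice $v=k\ln k$ gives $Mg(k\ln k)\le g(ku)/2$. The bound on $\theta_n$ then yields $g(ku)\le2Mkg(u)$. Hence $\rho(v)\lesssim\rho(u)$ for $u\le v\le ue^{u/j^2}$. At most $j^2$ applications of this estimate cover $u\le v\le e^u$. The opposite inequality is a). □

## 4. Remarks and examples

1) Let $h$ be positive and nondecreasing on $[1,\infty)$ with $h(2u)\le Ch(u)$, and put $h(u)=uh(1)$ on $[0,1]$. Define $\varphi(x)=(x-1)^2$ for $x\le1$ and $\varphi(x)=\int_1^xh(\ln t)\,dt$ for $x\ge1$. Then A1) and A2) hold, and $g\asymp h$. Taking for $h$ the running maximum of $u\,\omega(e^u)$ realizes all orders of $\omega$ used below.

Write $\ln_r$ for the $r$-fold logarithm, and let $s>0$. Evaluating (18) gives the following orders for large $x$ and $n$.

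| $\omega(x)$ | $\Gamma_n$ | $\Delta_n$ | $\Theta_n$ |
|---|---|---|---|
| $(\ln x)^{-s}$, $s\le1$ | $n^s$ | $n^s(\ln n)^{s-1}$ | $1$ |
| $(\ln_2x)^{-s}$ | $(\ln n/\ln_2n)^s$ | $1\vee(\ln n)^{s-1}$ | $1$ |
| $(\ln_rx)^{-s}$, $r\ge3$ | $(\ln_{r-1}n/\ln_rn)^s$ | $1$ | $1$ |
| $(\ln_rx)^{s}$, $r\ge2$ | $1$ | $1$ | $(\ln_{r-1}n/\ln_rn)^s$ |
| $(\ln x)^s$ | $1$ | $1$ | $n^s$ |

The unbounded entries are attained in order at $k=n$, with $u=\ln n$ for $\gamma_n$, $u=1$ for $\delta_n$, and $u=(\ln n)^{1+s}$ for $\theta_n$. The first row with $s=1$ contains the squared Hellinger and Jensen-Shannon divergences. The $\chi^2$-distance violates A2). In the example of [14] the product of the marginals can therefore miss the minimum by an arbitrarily large factor, already for $2\times2$ tables.

2) Let $\log^*x$ be the least $r$ with $\ln_rx\le1$. Iteration of (4) shows that (3) forces

$$C^{-\log^*x}\,x\ln x\ \le\ \varphi(x)\ \le\ C^{\log^*x}\,x\ln x,\qquad x\ge e,$$

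for some $C$. Neither bound can be improved, since $\omega(x)\asymp\tau^{\log^*x}$ satisfies (4) for every $\tau>0$. So (3) determines the Kullback-Leibler function up to a factor $\exp O(\log^*x)$, and no more closely. In particular, (3) can hold with $\varphi(x)=o(x\ln x)$, outside the class of [12].

3) For countably many factors, the product of the marginals can even be singular to $R$. Under A1) the following statements are equivalent.

(i) $\liminf_{x\to\infty}\omega(x)\ln\ln x>0$.

(ii) On every countable product, $P\ll R$ and $J(P|R)<\infty$ imply $Q\ll R$.

Assume (i). After passing to a function $\varphi_0\lesssim\varphi$, we may suppose $g(u)\asymp u/(1+\ln u)$ for $u\ge1$. Then $\delta_n$ is bounded and $g$ is unbounded. By (12), (19) and the approximation of Section 2, $\sum_{i\le n}H(Q_i,R_i)$ is bounded in $n$. Since $Q_i\ll R_i$, Kakutani's theorem [7] gives $Q\ll R$.

If (i) fails, there are $v_j\to\infty$ with $g(v_j)\ln v_j/v_j\to0$. Put $k_j=\lfloor v_j/(4\ln v_j)\rfloor$ and $w_j=1/(2k_j)$. Passing to a subsequence, we may assume

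$$\sum g(v_j)/k_j<\infty,\qquad\sum w_j\le1,\qquad k_j(2+\ln(2k_j))\le v_j.$$

Take disjoint blocks of $k_j$ binary coordinates, with $R_i\{1\}=w_je^{-2}$ in block $j$. Let $R^{(j)}$ be $R$ conditioned on block $j$ consisting of ones, and put

$$P=\Big(1-\sum w_j\Big)R+\sum w_jR^{(j)}.$$

Then $P\ll R$, and $J(P|R)\lesssim\sum w_jg(v_j)<\infty$ by (8). The marginals in block $j$ are those of (20). Hence block $j$ contains a one with $Q$-probability greater than $1/3$, and with $R$-probability at most $e^{-2}/2$. The blocks are independent under both measures, so $Q\perp R$ by the law of large numbers.
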